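# When does order preservation help? Sharp noise thresholds for order preserving hierarchical agglomerative clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order preserving agglomerative clustering merges two clusters only if they are non-comparable in the order induced so far. A correct merge therefore rules out later errors, and an error rules out later correct merges. We ask which effect wins when the data is a fixed number of copies of an $n$-element poset and the dissimilarities are noisy.

We first bound the propagation of errors, for every poset and for adversarially placed errors. A false merge made when a fraction $p$ of the true dissimilarities lies below the current level accounts for $O(p^{-1}\log n)$ blocked clusters, and this is optimal. We then find the exact signal strength that guarantees recovery for posets of width $n^b$, for every $b\in[0,1]$ and every noise with tail $\exp(-x^{\beta+o(1)})$ and a leading constant in the exponent. For $\beta\ge1$, preserving the order never raises the threshold of classical hierarchical clustering. For Gaussian noise it multiplies the worst-case threshold by $\max\{\sqrt b,\sqrt{2-b}-\sqrt{1-b}\}$, which is $\sqrt2-1$ for time series. For $\beta<1$ the comparison is reversed: there are signal strengths at which classical clustering recovers almost everything and order preserving clustering almost nothing.

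**Keywords** Hierarchical clustering · Order preserving clustering · Planted partition · Error propagation · Sharp threshold

## 1 Introduction

Side information is usually expected to improve a clustering. In an agglomerative method this is far from obvious, because merges are never undone, and a constraint that is true of the data may be applied to clusters that are already wrong.

The order preserving clustering of Bakkelund (2022) is an extreme case. Its input is a strict poset with a dissimilarity measure, and it keeps the relation induced on the clusters acyclic. Each merge creates new comparabilities, which may reach across the whole data set. In this paper we ask how much noise this method tolerates, and whether it can tolerate less than a method that ignores the order.

### 1.1 Motivating use case

The method was designed to identify copied machine parts in a database ordered by the part-of relation. Bakkelund tests it on disjoint copies of one poset with perturbed dissimilarities, and finds it at least as good as classical clustering, with or without cannot-link constraints. In closing, he observes that a wrong merge may exclude correct ones. The size of this effect is not estimated, and as far as we know no recovery threshold has been sought for the method.

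### 1.2 Problem overview

Take two copies of the chain $1<\dots<n$, and write $z_1,z_2$ for the copies of $z$. Merging $z_1$ with $z_2$ forbids every false merge across $z$. Merging $x_1$ with $y_2$, where $y<x$, gives
$$z_1<\{x_1,y_2\}<z_2\qquad\text{for all } y<z<x,$$
so all these planted clusters are lost.

Classical clustering needs a typical true pair to be closer than its roughly $n$ competitors. On a chain, order preserving clustering turns out to need only that the closest of the $n$ true pairs is closer than the closest of the roughly $n^2$ false pairs. Which demand is weaker depends on the tail of the noise.

General posets are harder. Several false merges may jointly block what none of them blocks alone, and a correct merge may complete a path that blocks other correct merges. The main task is to rule out such cascades.

### 1.3 Outline of the results and contributions

Our main tool, Theorem 6, bounds the number of blocked clusters in terms of the levels at which false merges occur. The bound does not depend on the poset. We combine it with a count of the merges that a poset of given width can accommodate.

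Suppose that the noise has lower tail $\exp(-(1+o(1))x^\beta)$, and that false pairs are offset from true pairs by $c(\log n)^{1/\beta}$. Classical clustering recovers almost all planted clusters when $c>1$, and almost none when $c<1$. For order preserving clustering, the worst-case threshold over posets of width $n^b$ is exactly
$$
c^*(b,\beta)=
\begin{cases}
\max\big\{b^{1/\beta},\ (2-b)^{1/\beta}-(1-b)^{1/\beta}\big\}&\text{if }\beta\ge1,\\[2pt]
2^{1/\beta}-1&\text{if }\beta\le1.
\end{cases}\tag{1}
$$
The table shows the thresholds for Gaussian noise of variance $\sigma^2$, with the offset measured in units of $\sigma\sqrt{2\log n}$.

| Method | Data | Threshold |
|---|---|---|
| Classical or cannot-link | Copies of any poset | $1$ |
| Order preserving | Copies of any poset of bounded width | $\sqrt2-1$ |
| Order preserving | Copies, worst poset of width $n^b$, $b\le1/5$ | $\sqrt{2-b}-\sqrt{1-b}$ |
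| Order preserving | Copies, worst poset of width $n^b$, $b\ge1/5$ | $\sqrt b$ |
| Order preserving | Worst planted pairing, not necessarily copies | $\sqrt2$ |

These thresholds are asymptotic, and they concern the agglomerative procedure, not all conceivable estimators. They hold for single, average and complete linkage alike.

#### 1.3.1 Summary of contributions

- An optimal bound on error propagation, valid for copies of any poset (Theorem 6).
- The threshold (1), with matching upper and lower bounds (Theorems 12 and 14).
- An all-or-nothing transition for every poset of bounded width (Theorems 12 and 13).
- A proof that the guarantee depends on the data being copies (Theorem 16).

### 1.4 Related work

#### 1.4.1 Order preserving clustering and alignment

Bakkelund (2021) introduces an objective function for order preserving clustering and analyses it on planted partial orders. That analysis does not concern the agglomerative procedure. For disjoint chains, adding one consistent match at a time is an established approach to multiple sequence alignment (Morgenstern, Dress and Werner, 1996; Schwartz and Pachter, 2007).

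#### 1.4.2 Constraints that propagate errors

Davidson, Wagstaff and Basu (2006) show experimentally that constraints can degrade a clustering. The closest theory we know is that of Gui and Shen (2026), who study greedy decoding under logical and transitivity constraints, mainly to first order in the error rate. They show that a single wrong answer has mean cost at most one under two-literal clauses, but can be amplified by a premise shared among many longer rules. Our constraints are cycles of unbounded length, and we treat polynomially many interacting errors. The example in Section 6 uses the same mechanism as their shared premise.

#### 1.4.3 Planted models without an order

Ghoshdastidar, Perrot and von Luxburg (2019) give recovery guarantees for linkage methods in a planted hierarchical model. Dai, Cullina and Kiyavash (2023) analyse Gaussian planted matching, where almost exact recovery occurs at the offset $\sigma\sqrt{2\log n}$. Our Theorem 11 is a baseline of this familiar kind.

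#### 1.4.4 Techniques

The proof of Theorem 6 uses the Occam's razor argument of Blumer, Ehrenfeucht, Haussler and Warmuth (1987). The encoding in Lemma 8 follows the normal form of Cartier and Foata (1969).

### 1.5 Organisation of the paper

Section 2 recalls the procedure and defines planted copies. Section 3 bounds the damage done by false merges, and Section 4 bounds their number. Section 5 derives the thresholds. Section 6 treats planted partitions that are not copies, and Section 7 sums up.

## 2 Background

In this section we fix notation and collect the properties of the procedure that the proofs use. Logarithms are natural, and *with high probability* means with probability tending to one as $n\to\infty$.

### 2.1 Order preserving agglomeration

Let $(X,<)$ be a finite strict poset. Its **width** is the size of its largest antichain. A poset of width $w$ can be partitioned into $w$ chains (Dilworth, 1950).

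Given a partition of $X$, draw an arc $A\to B$ whenever $a<b$ for some $a\in A$ and $b\in B$. The partition is **regular** if there are no directed cycles, loops included. Two clusters are then **comparable** if a directed path joins them. A refinement of a regular partition is regular, since a cycle in the former maps to a closed walk in the latter.

Let $d$ assign a real dissimilarity to each pair of distinct elements. A linkage function is **convex** if its value on two clusters lies between the least and the greatest dissimilarity between them. Single, average and complete linkage are convex. For these three, adding a constant to $d$ changes no merge, so negative dissimilarities are harmless.

The procedure of Bakkelund (2022) starts from the singletons and repeatedly merges two non-comparable clusters of least linkage, until no such clusters remain. We call the resulting sequence of regular partitions a **run**. Classical clustering is the run for the empty order. All our results hold for any convex linkage and any resolution of ties.

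Let $Q_t$ be the first partition of the run in which all non-comparable pairs of clusters have linkage greater than $t$. Then $Q_s$ refines $Q_t$ for $s\le t$. A pair of elements is **light** at level $t$ if its dissimilarity is at most $t$. Convexity and regularity give three facts.

- **F1.** Every cluster formed up to and including $Q_t$ is connected by the light pairs inside it.
- **F2.** Between two non-comparable clusters of $Q_t$ there is a pair that is not light.
- **F3.** Elements that lie in comparable clusters do so for the rest of the run.

### 2.2 Planted copies

**Definition 1.** Let $P$ be a strict poset with $n\ge2$ elements, let $m\ge2$, and let $X=P\times[m]$. Write $z_r$ for $(z,r)$, and let $x_r<y_s$ if and only if $r=s$ and $x<y$. The **planted clusters** are the sets $F_z=\{z_1,\dots,z_m\}$. A pair is **true** if it lies in a planted cluster, and **false** otherwise. A cluster is **mixed** if it contains a false pair. We call $z\in P$

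- **recovered** if $F_z$ is a cluster of some partition in the run;
- **contaminated** at level $t$ if $F_z$ meets a mixed cluster of $Q_t$;
- **blocked** at level $t$ if it is not contaminated and two elements of $F_z$ lie in comparable clusters of $Q_t$.

We write $R$ for the number of recovered elements, and $W_t$ and $B_t$ for the sets of contaminated and blocked elements. The least level at which $z$ is contaminated is $t_z$.

**Lemma 2.** *For any order on $X$ and any level $t$, the following hold.*

1. *If $z\notin W_t\cup B_t$ and all pairs in $F_z$ are light, then $F_z\in Q_t$.*
2. *If two elements of $F_z$ ever lie in comparable clusters, then $z$ is not recovered.*
3. *If $z$ is recovered and no pair in $F_z$ is light, then the elements of $F_z$ are pairwise non-comparable singletons in $Q_t$.*
4. *There is a forest of light false pairs, with each tree inside a cluster of $Q_t$, whose edges meet $F_z$ for every $z\in W_t$.*

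*Proof.* The first claim follows from F2, and the second from F3.

For the third, F1 shows that $F_z$ is formed after $Q_t$. The clusters of $Q_t$ that meet $F_z$ therefore lie inside it. They are singletons by F1, and non-comparable by the second claim.

For the fourth, choose a spanning tree of light pairs in each mixed cluster and keep its false edges. If the cluster meets $F_z$, some edge of the tree leaves $F_z$. ∎

## 3 The price of a false merge

In this section we bound $|B_t|$ in terms of $W_t$. The idea is that everything the false merges imply about the order can be recorded in $O(m|W_t|\log(mn))$ bits. So short a record cannot contradict many true pairs without contradicting one that is already merged.

### 3.1 Templates

**Definition 3.** A **template** on $W\subseteq P$ is a map $\sigma:W\times[m]\to\{1,\dots,m|W|\}$, and its **size** is $|W|$. For $z\notin W$, the template **separates** the true pair $\{z_r,z_s\}$ if, possibly after exchanging $r$ and $s$, there are $x,y\in W$ with
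$$y<z<x\qquad\text{and}\qquad\sigma(x_r)\le\sigma(y_s).$$
Let $S(\sigma)\subseteq P\setminus W$ be the set of $z$ for which some pair in $F_z$ is separated.

Every cluster of $Q_t$ either lies in $W_t\times[m]$ or lies in a single $F_u$ with $u\notin W_t$. Fix a linear ordering of the clusters in which all arcs go forwards, and number the clusters of the first kind in this order. Giving each element the number of its cluster defines a template $\sigma_t$ on $W_t$.

**Lemma 4.** *No pair separated by $\sigma_t$ lies in one cluster of $Q_t$. Moreover, $B_t\subseteq S(\sigma_t)$.*

*Proof.* For a separated pair, the cluster of $z_r$ strictly precedes that of $x_r$ in the linear ordering. The latter is no later than the cluster of $y_s$, which strictly precedes that of $z_s$. This proves the first claim.

Let $z\in B_t$, and take a directed path between two clusters inside $F_z$. An arc from a cluster inside $F_u$ to a cluster inside $F_v$ implies $u<v$. The path must therefore visit a cluster inside $W_t\times[m]$.

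The first such cluster is entered at an element $x_r$ with $z<x$, and the last is left at an element $y_s$ with $y<z$. We have $\sigma_t(x_r)\le\sigma_t(y_s)$. If $r=s$, then $y_r<x_r$ would give the opposite strict inequality. Hence $r\ne s$, and $\{z_r,z_s\}$ is separated. ∎

When the true dissimilarities are distinct, the **leading pair** of $z$ is the pair in $F_z$ of least dissimilarity.

**Lemma 5.** *If $z\notin W_t\cup B_t$ and its leading pair is light at level $t$, then this pair lies in one cluster of $Q_t$.*

*Proof.* Up to $Q_t$, the elements of $F_z$ are merged only among themselves, and by F3 they never lie in comparable clusters. By F2, they are not all singletons in $Q_t$. Just before the first merge among them they are pairwise non-comparable singletons, so that merge joins the leading pair. ∎

### 3.2 The bound

**Theorem 6.** *Let the true dissimilarities be independent, with a common continuous distribution function $p$, and put $\bar p(t)=\max\{p(t),1/n\}$. With probability at least $1-n^{-2}$, we have*
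$$|B_t|\ \le\ 13\,m^3\log(mn)\sum_{z\in W_t}\frac1{\bar p(t_z)}\tag{2}$$
*simultaneously for all choices of the false dissimilarities, all runs and all levels $t$.*

*Proof.* Put $M=\binom m2$, $\Lambda=3m^3\log(mn)$ and $J=\lceil\log_2n\rceil$. For $0\le j<J$, let $p_j=2^j/n$ and choose $\tau_j$ with $p(\tau_j)=p_j$. Let $\tau_J=\infty$. A given true pair is both leading and light at level $\tau_j$ with probability
$$\frac{1-(1-p_j)^M}{M}\ge\frac{p_j}M.$$
These events are independent for pairs in different planted clusters.

For each pair of templates $(\sigma,\sigma')$ and each $z\in S(\sigma')\setminus S(\sigma)$, fix in advance a pair in $F_z$ that $\sigma'$ separates. Let $\mathcal E$ be the following event: whenever $j<J$, $1\le k\le n$, both templates have size at most $k$, and
$$|S(\sigma')\setminus S(\sigma)|>\Lambda k/p_j,$$
one of the fixed pairs is leading and light at level $\tau_j$. This event depends only on the true dissimilarities.

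There are at most $(k+1)n^k(mn)^{mk}\le(mn)^{2mk}$ templates of size at most $k$. For given $j,k,\sigma,\sigma'$, the requirement fails with probability at most $e^{-\Lambda k/M}\le(mn)^{-6mk}$. Hence $\mathcal E$ fails with probability at most
$$J\sum_{k\ge1}(mn)^{-2mk}\le n^{-2}.$$

Assume that $\mathcal E$ holds. We claim that
$$|S(\sigma_t)|\le|S(\sigma_{\tau_j})|+\Lambda|W_t|/p_j\qquad\text{for }t\ge\tau_j.\tag{3}$$
This is trivial if $W_t$ is empty. Otherwise, suppose that it fails, and apply $\mathcal E$ with $k=|W_t|$. We obtain $z\in S(\sigma_t)\setminus S(\sigma_{\tau_j})$ whose leading pair is light at level $\tau_j$ and is separated by $\sigma_t$.

Now $z\notin W_t\supseteq W_{\tau_j}$, and $z\notin B_{\tau_j}$ by Lemma 4. By Lemma 5, the pair lies in one cluster of $Q_{\tau_j}$, and hence of $Q_t$. This contradicts Lemma 4, and proves (3).

We always have $|S(\sigma_s)|\le n|W_s|$, since the empty template separates nothing. Using this at $s=\min\{t,\tau_0\}$, and then applying (3) between successive levels, gives
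$$|B_t|\le|S(\sigma_t)|\le n\,|W_{\min\{t,\tau_0\}}|+\Lambda\sum_{j:\,\tau_j<t}\frac{|W_{\min\{t,\tau_{j+1}\}}|}{p_j}.$$
An element $z\in W_t$ contributes to the first term only if $\bar p(t_z)=1/n$. It contributes to term $j$ of the sum only if $2p_j\ge\bar p(t_z)$, and the values $1/p_j$ for these $j$ add up to at most $4/\bar p(t_z)$. Its total contribution is at most $(1+4\Lambda)/\bar p(t_z)$, which gives (2). ∎

> ***Errors do not cascade. Whatever the poset, the total damage is bounded by a sum of separate charges, each depending only on how early a false merge occurred.***

**Example 1.** For $m=2$, the bound is optimal up to the constant. Let $P$ be a chain, let $n^{-1/2}\le p(t)\le1/2$, and put $\ell=\lfloor\log n/(8p(t))\rfloor$. An interval of $\ell$ elements has no light true pair with probability at least $n^{-1/4}$. There are at least $\sqrt n/\log n$ disjoint intervals of this length, so with high probability such an interval exists.

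Let $y<x$ be its ends. Set $d(x_1,y_2)=t$, and make all other false dissimilarities larger. No true merge up to level $t$ makes $x_1$ and $y_2$ comparable, so they are merged by F2. Then $W_t=\{x,y\}$ and $|B_t|\ge\ell-2$.

**Corollary 7.** *Suppose in addition that the false dissimilarities are random, with $\Pr(d(e)\le s)\le\rho\,p(s)$ for every false pair $e$ and all $s\le t$. Then*
$$\mathbb E|B_t|\le13\,m^5n^2\rho\,(1+\log n)\log(mn)+1/n.$$

*Proof.* By Lemma 2(4), for each $z\in W_t$ some false pair meeting $F_z$ has dissimilarity at most $t_z$. The sum in (2) is therefore at most $2\sum_e\mathbf 1[d(e)\le t]/\bar p(d(e))$, taken over at most $m^2n^2/2$ false pairs. Each term has expectation at most $\int_0^n\rho\min\{1,1/x\}\,dx=\rho(1+\log n)$. The exceptional event of Theorem 6 contributes at most $1/n$. ∎

For example, let $p$ be log-concave and let the false pairs have distribution function $p(s-\mu)$, with $\mu\ge0$. Then we may take $\rho=p(t-\mu)/p(t)$. Whenever $p(t)\ge1/2$, we find that $\mathbb E|B_t|$ is at most $1/n$ plus $O(m^3\log^2(mn))$ times the expected number of light false pairs.

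## 4 Counting false merges

In this section we show that a narrow poset has room for few false merges. Call a forest on a subset of $X$ **admissible** if it has no isolated vertices and there is a regular partition that has each of its trees inside a cluster.

**Lemma 8.** *If $X$ has width at most $\omega$, then a given set of $v$ elements is the vertex set of at most $8^v\omega^k$ admissible forests with $k$ edges.*

*Proof.* Fix a partition of the $v$ elements into at most $\omega$ chains, and discard all relations between different chains. The trees of an admissible forest form a regular partition of this weaker poset.

Call the least remaining element of a chain its *head*. Remove the trees in rounds, removing in each round all trees that consist entirely of heads. By regularity, every round removes at least one tree. A tree removed in a given round has an element that is a head for the first time in that round, since otherwise it would have been removed earlier. Take such an element as its root.

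Record which vertices are roots, how many children each vertex has, and, parent by parent, the chain containing each child. There are at most $2^v\cdot2^{v+k}\cdot\omega^k\le8^v\omega^k$ records.

The record determines the forest round by round. The trees removed in a round are exactly those whose roots are currently heads. Within these trees, the children of a vertex are the current heads of the recorded chains. ∎

**Lemma 9.** *Fix $m$, and let $P$ have width at most $w$. Suppose that the false pairs are light at level $t$ independently, each with probability at most $q$. Then, with high probability,*
$$|W_t|=O\big(\min\{n^2q,\ n\sqrt{wq}\}\log n\big).$$

*Proof.* By Lemma 2(4), $|W_t|$ is at most twice the number of light false pairs. Markov's inequality gives the first bound.

For the second, put $\omega=mw$. We may assume $\omega q\le1$, as the bound is trivial otherwise. By Lemma 2(4), a non-empty $W_t$ yields an admissible forest of light false pairs on $v\ge|W_t|$ vertices. Such a forest has at least $v/2$ edges. By Lemma 8, the expected number of these forests on $v$ vertices is at most
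$$\binom{mn}v8^v\sum_{v/2\le k<v}(\omega q)^k\le\left(\frac{16e\,mn\sqrt{\omega q}}v\right)^v.$$
The sum over all positive integers $v\ge16e\,mn\sqrt{\omega q}\,\log n$ is at most $\sum_{v\ge1}(\log n)^{-v}=o(1)$. ∎

## 5 Noise thresholds

We now combine the two bounds and show that the outcome is sharp. From here on, $m$ is fixed and $P$ runs through a sequence of posets with $n\to\infty$.

### 5.1 The noise model

**Definition 10.** Fix $\beta>0$, $c\ge0$, and a continuous distribution function $\Phi$ with $\log\Phi(-x)\sim-x^\beta$ as $x\to\infty$. Put $\lambda=(\log n)^{1/\beta}$. The dissimilarities are independent. True pairs have distribution function $p(t)=\Phi(t)$, and false pairs have distribution function $q(t)=\Phi(t-c\lambda)$.

Recovery **succeeds** if $R/n\to1$ in probability. It **fails** if $\limsup\mathbb ER/n<1$, and it **collapses** if $R/n\to0$ in probability.

Gaussian noise of variance $1/2$ has $\beta=2$, and standard Laplace noise has $\beta=1$. For the three classical linkages there are almost surely no ties. Bakkelund's optimisation over tie resolutions, and its sampling approximation, then both return the unique run.

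For fixed $u\ge0$ and $t=-(u+o(1))\lambda$, we have
$$p(t)=n^{-u^\beta+o(1)},\qquad q(t)=n^{-(u+c)^\beta+o(1)}.\tag{4}$$
In particular, (4) holds with $u=0$ at the level $t^*=\log\log n$, where also $p(t^*)\to1$.

### 5.2 Classical clustering

**Theorem 11.** *For classical clustering, recovery succeeds if $c>1$ and collapses if $c<1$. The same holds if cannot-link constraints are imposed by raising the dissimilarities between comparable elements.*

*Proof.* Nothing is ever blocked. If $c>1$, then by (4) there are $o(n)$ light false pairs at level $t^*$ with high probability. Parts 4 and 1 of Lemma 2 give success.

If $c<1$, choose $u>0$ with $(u+c)^\beta<1$. Let $t=-u\lambda$ and $k=1+\lceil2\log n/q(t)\rceil$, so that $k=o(n)$. Since $n^k(1-q(t))^{k(k-1)}\le n^{-k}$, with high probability
$$\text{every $k$-subset of $P$ has distinct }z,z'\text{ with }\{z_1,z'_2\}\text{ light}.\tag{5}$$
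By Lemma 2(3) and F2, fewer than $k$ recovered elements have no light true pair. As $p(t)\to0$, only $o(n)$ elements have one, with high probability.

Raising dissimilarities within a copy affects neither argument. ∎

### 5.3 Recovery above the threshold

**Theorem 12.** *Let $b\in[0,1]$ and $c>c^*(b,\beta)$. Then order preserving clustering succeeds for every sequence of posets of width at most $n^{b+o(1)}$. With high probability, all but $o(n)$ planted clusters are clusters of $Q_{t^*}$.*

*Proof.* We first check that $c^*(b,\beta)$ is the maximum on $[0,1]$ of
$$h(u)=\min\{1+u^\beta,\ b+2u^\beta\}^{1/\beta}-u.$$
The function $(1+u^\beta)^{1/\beta}-u$ is non-decreasing for $\beta\le1$ and non-increasing for $\beta\ge1$. For $\beta\le1$, the maximum of $h$ is therefore $h(1)=2^{1/\beta}-1$.

For $\beta\ge1$, the two terms of the minimum cross at $u=(1-b)^{1/\beta}$. To the right of this point $h$ is non-increasing. To the left it is convex, since $(b+2u^\beta)^{1/\beta}$ is the $\beta$-norm of an affine function of $u$. The maximum is thus attained at the crossing point or at $0$, as in (1).

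By compactness, there is $\delta>0$ such that
$$(u+c)^\beta\ge\min\{1+u^\beta,\ b+2u^\beta\}+2\delta\qquad\text{for all }u\in[0,1].$$
Fix a grid $1=u_0>\dots>u_I=0$ with $u_i^\beta-u_{i+1}^\beta\le\delta/2$. Let $s_i=-u_i\lambda$ for $i<I$, and let $s_I=t^*$. By Lemma 9 and (4), with high probability
$$|W_{s_i}|\le n^{1-u_i^\beta-\delta+o(1)}\qquad\text{for }0\le i\le I.$$
In particular, $W_{s_0}$ is empty and $|W_{t^*}|=o(n)$. Grouping the contaminated elements by the grid interval containing $t_z$ gives
$$\sum_{z\in W_{t^*}}\frac1{\bar p(t_z)}\le\sum_{i<I}\frac{|W_{s_{i+1}}|}{p(s_i)}\le n^{1-\delta/2+o(1)}.$$
Theorem 6 now yields $|B_{t^*}|=o(n)$. Since $p(t^*)\to1$, with high probability all but $o(n)$ planted clusters have only light pairs. Lemma 2(1) completes the proof. ∎

The proof uses only upper bounds on the probabilities that false pairs are light. It therefore also applies when each false pair has its own offset of at least $c\lambda$.

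### 5.4 Failure below the threshold

For bounded width, Theorem 12 is sharp for every poset.

**Theorem 13.** *If $c<2^{1/\beta}-1$, then order preserving clustering collapses for every sequence of posets of bounded width.*

*Proof.* Let $w$ bound the width. Choose $1<u<2^{1/\beta}-c$ and put $t=-u\lambda$. By (4), $np(t)\to0$ and $n^2q(t)\to\infty$. The $T=m^2\binom n2$ false pairs are ranked in uniformly random order by $d$. So, for fixed $N$, with high probability the $N$ closest pairs are false and pairwise disjoint.

Consider an auxiliary process that scans the false pairs in increasing order, and merges a pair if its elements are non-comparable singletons. Let $A_i$ be its partition after $i$ pairs. On the event above, the actual run begins with the same merges as the first $N$ steps of this process. Indeed, every pair already scanned is merged or comparable, so the next pair, if non-comparable, is the unique one of least linkage.

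Let $G_i$ be the set of $z$ whose copies are pairwise non-comparable singletons in $A_i$. These sets decrease, and with high probability $R\le|G_N|$.

*Few merges are made.* The $f_i$ merged pairs of $A_i$ form an admissible matching among the first $i$ pairs. As $T\ge(mn)^2/4$, Lemma 8 gives
$$\Pr(f_i\ge k)\le\binom{mn}{2k}8^{2k}(mw)^k\left(\frac iT\right)^k\le\left(\frac{8e\sqrt{mwi}}k\right)^{2k}.$$
Hence $\mathbb Ef_i=O(\sqrt i)$.

*Many damaging merges remain available.* Partition $P$ into at most $w$ chains. At most $2f_i$ elements $a\in P$ have a merged copy. Each of them cuts each chain into at most three intervals: the part below $a$, the part above $a$, and the rest. Thus $G_i$ splits into at most $K_i=w(4f_i+1)$ chains $H$, such that the members of any one $H$ have the same order relation to every such $a$.

Let $y<z<x$ lie in one $H$. A path between $x_1$ and $y_2$ in $A_i$ changes copy, so it passes through a merged pair. Replace its part before the first merged pair, and its part after the last, by single arcs at the corresponding copies of $z$. This gives a path between $z_1$ and $z_2$, contrary to $z\in G_i$.

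So $x_1$ and $y_2$ are non-comparable singletons, and in particular their pair has not yet been scanned. It is scanned next with probability at least $1/T$, and then $z\notin G_{i+1}$. Conditionally on the first $i$ pairs, the expected value of $|G_i|-|G_{i+1}|$ is therefore at least
$$\frac1T\sum_H\binom{|H|}3\ \ge\ \frac1T\left(\frac{|G_i|^3}{6K_i^2}-n^2\right).$$

Put $g_i=|G_i|/n$. Hölder's inequality gives $\mathbb E[g_i^3/K_i^2]\ge(\mathbb Eg_i)^3/(\mathbb EK_i)^2$, and $(\mathbb EK_i)^2=O(i+1)$. For some $\kappa>0$ depending only on $m$ and $w$, we obtain
$$\mathbb Eg_i-\mathbb Eg_{i+1}\ge\frac{\kappa\,(\mathbb Eg_N)^3}{i+1}-O(1/n)\qquad\text{for }0\le i<N.$$
Summing over $i$ gives $\limsup\mathbb ER/n\le(\kappa\log N)^{-1/3}$. Since $N$ is arbitrary, recovery collapses. ∎

For larger widths there are two further obstructions, one for each term of the maximum in (1).

**Theorem 14.** *Let $b\in[0,1]$ and $c<c^*(b,\beta)$. Then order preserving clustering fails for some sequence of posets of width at most $n^b$.*

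*Proof.* If $\beta\le1$ or $b=0$, apply Theorem 13 to a chain. Otherwise one of the following two cases applies.

*Case 1: $c<b^{1/\beta}$.* Let $P$ be a stack of antichains of size $w=\lfloor n^b\rfloor$, the last possibly smaller, with each layer entirely below the next. Choose $u>0$ with $(u+c)^\beta<b$, let $t=-u\lambda$, and define $k$ as in (5). Then (5) holds with high probability, and $k=o(w)$.

Let $U$ be the set of elements whose copies are pairwise non-comparable singletons in $Q_t$. If $z,z'\in U$ are distinct and in the same layer, then $\{z_2\}$ and $\{z'_2\}$ have the same in-neighbours and out-neighbours. Hence $z_1$ is non-comparable to $z'_2$, and by F2 their pair is not light.

By (5), $|U|\le k\lceil n/w\rceil=o(n)$. Lemma 2(3) and $p(t)\to0$ show that recovery collapses.

*Case 2: $0<b<1$ and $c<(2-b)^{1/\beta}-(1-b)^{1/\beta}$.* Put $L=\lceil n^{1-b}\rceil$. Let $P$ be the disjoint union of $\lfloor n/(2L)\rfloor$ short chains of length $L$ and one long chain holding the remaining elements. For large $n$, its width is at most $n^b$.

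Choose $t$ with $q(t)=1/(nL)$. Then $t=-((2-b)^{1/\beta}-c+o(1))\lambda$, so $Lp(t)\to0$ by (4).

Fix a short chain $C$. Take $x$ in its top third, $y$ in its bottom third, and $a<a'$ in the long chain. Consider the event that $\{x_1,a_1\}$ and $\{y_2,a'_1\}$ are light, and that no other light pair meets $(C\times\{1,2\})\cup\{a_1,a'_1\}$. Its probability is at least
$$q(t)^2\,(1-q(t))^{(2L+2)mn}\,(1-p(t))^{(2L+2)m}=\Omega\big((nL)^{-2}\big).$$
There are $\Omega(n^2L^2)$ choices of $(x,y,a,a')$, and the corresponding events are disjoint. So one of them occurs with probability bounded away from zero.

On such an event, $x_1$ and $a_1$ are merged in $Q_t$. Otherwise, by F1, $a_1$ and all elements of $C\times\{1\}$ would be singletons. No arc would then enter or leave $C\times\{1\}$, so $x_1$ and $a_1$ would be non-comparable, contrary to F2. In the same way, $y_2$ and $a'_1$ are merged. Every $z$ in the middle third of $C$ now satisfies
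$$z_1<\{x_1,a_1\}<\{y_2,a'_1\}<z_2,$$
and is not recovered. Summing over the short chains gives $\mathbb E[n-R]=\Omega(n)$. ∎

We can now answer the question in the title.

**Corollary 15.**

1. *If $\beta\ge1$ and $c>1$, order preserving clustering succeeds for every sequence of posets.*
2. *If $\beta>1$ and $b<1$, there are values $c<1$ at which it succeeds for all posets of width at most $n^b$, while classical and cannot-link clustering collapse.*
3. *If $\beta<1$ and $1<c<2^{1/\beta}-1$, it collapses for all posets of bounded width, while classical and cannot-link clustering succeed.*

*Proof.* We have $c^*(1,\beta)=1$ for $\beta\ge1$. For $\beta>1$ and $b<1$, strict subadditivity of $x\mapsto x^{1/\beta}$ gives $c^*(b,\beta)<1$. Now apply Theorems 11, 12 and 13. ∎

> ***On copies of a poset, preserving the order never raises the noise threshold if $\beta\ge1$. If $\beta<1$, it raises the threshold for every poset of bounded width.***

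**Example 2.** The random orders in Bakkelund's experiments are transitive closures of Erdős–Rényi graphs, oriented along a linear order. Let $P$ be such an order, with a fixed link probability in $(0,1)$. Antichains are independent sets of the graph, and triangles give chains. With high probability, $P$ therefore has width $O(\log n)$ and $\Omega(n^3)$ three-element chains.

By Theorem 12, recovery succeeds for $c>2^{1/\beta}-1$. For $c<2^{1/\beta}-1$, the first merge is with high probability decided by a uniformly random false pair, as in the proof of Theorem 13. If this pair is $\{x_1,y_2\}$ with $y<x$, it blocks everything between $y$ and $x$. The expected loss is $\Omega(n^3)/T=\Omega(n)$, so recovery fails. The threshold is again $2^{1/\beta}-1$.

## 6 Planted partitions that are not copies

Lemma 4 uses the fact that a relation $z<x$ in $P$ is present in every copy. In this section we show that the guarantee is lost without this property.

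Let $X$ be any strict poset on $2n$ elements, with a planted regular partition into $n$ pairs. Define true pairs, false pairs, recovery and noise as before. Theorem 11 still holds for classical clustering, which ignores the order.

**Theorem 16.** *If $c>2^{1/\beta}$, order preserving clustering succeeds for all such posets. If $c<2^{1/\beta}$, it fails for some of them.*

*Proof.* If $c>2^{1/\beta}$, then with high probability no false pair is light at level $t^*$. So $Q_{t^*}$ refines the planted partition. Since the latter is regular, nothing is blocked, and F2 shows that every light true pair is merged.

If $c<2^{1/\beta}$, fix an integer $k$ and a number $u$ with $k^{-1/\beta}<u<2^{1/\beta}-c$. Put $\ell=\lfloor n/(k+2)\rfloor$. Arrange $\ell k$ planted pairs $\{a_{ij},a'_{ij}\}$ in $\ell$ rows of length $k$. Divide the other planted pairs into two families of at least $\ell$ pairs each, with unions $Y$ and $Z$. The order consists of the relations
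$$y<a_{i1},\qquad a'_{ij}<a_{i,j+1}\ \ (j<k),\qquad a'_{ik}<x,$$
for all rows $i$, all $y\in Y$ and all $x\in Z$. No element is on both sides of a relation, so this is a strict order. The planted partition is regular.

At level $t=-u\lambda$ we have $n^2q(t)\to\infty$ and $np(t)^k\to0$. With probability bounded away from zero, all of the following therefore hold:

- the closest false pair is light, and joins some $y\in Y$ to some $x\in Z$;
- the true pairs containing $x$ and $y$ are not light;
- every row has a true pair that is not light.

Suppose that $x$ and $y$ are not merged at level $d(x,y)$. By F1 they are singletons, no cluster is mixed, and every row has an unmerged pair. They are then non-comparable, contrary to F2.

So $x$ and $y$ are merged. If all pairs of some row were recovered, the final partition would contain a cycle through that row. Hence at least $\ell=\Omega(n)$ planted pairs are lost. ∎

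## 7 Summing up

We have bounded the damage that false merges can do in order preserving clustering of copied data, uniformly over all posets. This gives the exact worst-case noise threshold for each width exponent and tail exponent.

Under Gaussian noise, the order never raises the threshold on copies, and for bounded width it lowers the threshold by a factor of $1+\sqrt2$. It raises the threshold when the tails are heavier than exponential. It can also do so under Gaussian noise when the planted partition does not come from copies.

### 7.1 Future work topics

#### 7.1.1 Individual posets

For polynomial width, (1) is a worst-case value. We do not know which parameters determine the threshold of an individual poset, or whether any poset has a lower Gaussian threshold than a chain.

#### 7.1.2 Many copies

Theorem 6 holds for all $m$, but our thresholds assume that $m$ is fixed. When $m$ is a power of $n$, the choice of linkage function may well affect the answer.
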